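# BENDING PAYS FROM SEVEN DERIVATIVES: WORST-CASE LEAF COUNTS FOR SCALAR CONDITIONAL RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional-conjugate search approximates the minimizer of $q(t,\cdot)$ by polynomial pieces, called leaves, that lose at most $\epsilon$ in value. When the exact response has a supplied third-derivative bound, $O(\epsilon^{-1/6})$ quadratic leaves suffice. We determine what remains of this gain when only the objective is smooth. Let $q$ have $r\ge2$ uniformly bounded derivatives on a fixed box, with conditional minimizers away from the boundary. With one minimized variable, the worst-case number of leaves of degree $k$ is
$$\epsilon^{-\max\{1/(2k+2),\ 2(r-1)/r^2\}+o(1)}.$$
The upper bound needs no convexity, uniqueness, or nondegeneracy, while the lower bound holds for strictly convex profiles. Quadratic leaves therefore have a better worst-case exponent than affine leaves exactly when $r\ge7$, and they attain the exponent $1/6$ exactly when $r\ge11$. For arbitrary continuous leaves the exponent is $2(r-1)/r^2$. With $m$ minimized variables, continuous leaves improve on the exponent $1/2$ of constant leaves if $r>2m$, and do not if $r\le m$. These results count the pieces of a response, not the queries needed to learn it.

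## 1 INTRODUCTION

A search can follow a curved valley by moving a baseline coordinate $t$ while navigator coordinates $s$ stay near their conditional minimizer. *Learning to Search Beyond Lines* (Anonymous, 2027; LSBL below) builds a method on this idea. It covers the baseline interval by leaves, fits a response on each, and adds the response loss to its certificate.

On a leaf of width $h$, an affine fit to a regular curved response loses order $h^4$, and a quadratic fit loses order $h^6$. The leaf count thus falls from $\epsilon^{-1/4}$ to $\epsilon^{-1/6}$ (LSBL, Proposition 2 and Theorem 5). The regularity behind this gain is supplied as an assumption, and Remark A.2 of LSBL observes that a smooth objective can have a nondifferentiable response. We ask how much of the gain follows from smoothness of the objective alone.

**Responses measured in value.** The exact minimizer of a smooth objective can jump infinitely often. A leaf only has to be nearly optimal in value, so it can ignore sufficiently shallow features. The problem is to count the features that it cannot ignore.

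**Two obstructions.** The first obstruction is the curvature of a smooth response, which higher degree reduces. The second is a shallow valley that sweeps back and forth across fixed ripples, and its exponent does not depend on the degree. We prove that, for one navigator, these two obstructions determine the worst-case exponent.

**Contributions.** For objectives with $r$ bounded derivatives and a boundary margin, we obtain the following.

- *A lower bound for every response model.* A rippled valley with one navigator needs $\Omega(\epsilon^{-2(r-1)/r^2})$ continuous leaves. A strictly convex variant needs the same order of leaves of any fixed degree (Section 4).
- *A matching upper bound.* With one navigator, no objective has a larger exponent than the two obstructions give. This locates the thresholds at seven and eleven derivatives (Theorem 3).
- *The effect of more navigators.* Continuous leaves retain a power saving over constant leaves for $m<r/2$ and lose it for $m\ge r$ (Theorem 4).

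## 2 RELATED WORK

**Approximate solution paths.** Giesen et al. (2012) prove that order $\epsilon^{-1/2}$ constant pieces are sufficient, and in general necessary, for concavely parameterized problems. Mairal & Yu (2012) and Ndiaye et al. (2019) give related bounds for regularization paths. Dong et al. (2025) obtain faster rates with polynomial bases, assuming uniform strong convexity and a smooth solution path. LSBL likewise assumes a smooth response. Our upper bound makes neither assumption, and our lower bound applies to pieces of any continuous shape.

**Smooth families and semialgebraic approximation.** Minimizing out a variable can destroy smoothness even in convex problems (Kiselman, 1986). Replacing a smooth function by its Taylor polynomials on a grid is the basic step of Yomdin's quantitative theory (Yomdin & Comte, 2004). Applied directly here, it gives about $\epsilon^{-(m+1)/r}$ semialgebraic pieces.

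For one navigator, the best general exponent that we know from these earlier methods is therefore $\min\{1/2,2/r\}$. The sharp exponent for continuous leaves, $2/r-2/r^2$, is smaller for every $r\ge3$.

**Borrowed tools.** We use Yomdin's (1984) principle that a nearly polynomial function has a thin zero set, and the near-linear complexity of lower envelopes (Sharir & Agarwal, 1995). Cutting an algebraic function near its complex singularities follows Yomdin (2014, Section 4.4). Our rippled profile is the spring-on-a-sinusoid potential of Prandtl (1928), and the example with many navigators adapts Whitney (1935).

## 3 RESPONSES AND THEIR LEAVES

**Objectives and losses.** Fix integers $r\ge2$, $m\ge1$, and $k\ge0$, and put $S=[-1,2]^m$. Define
$$b(t)=\min_{s\in S}q(t,s),\qquad e(t,s)=q(t,s)-b(t).$$
The class $\mathcal Q_{r,m}$ consists of the functions $q\in C^r([0,1]\times S)$ with two properties:

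- All partial derivatives of order at most $r$ are bounded by one in absolute value.
- Every profile $q(t,\cdot)$ has a global minimizer in $[0,1]^m$.

The second property is a boundary margin, as in Theorem 5 of LSBL.

**Leaf counts.** A *leaf* is a closed interval $I\subset[0,1]$ with a continuous map $P:I\to S$ such that $e(t,P(t))\le\epsilon$ on $I$. Neighboring leaves need not join continuously.

Let $N_*(q,\epsilon)$ be the least number of leaves covering $[0,1]$. Let $N_k(q,\epsilon)$ be the least number when each $P$ is a polynomial of degree at most $k$. Their suprema over $\mathcal Q_{r,m}$ are $N_*(\epsilon)\le N_k(\epsilon)$. We write
$$\kappa=\frac1{2k+2},\qquad \theta_m=\frac{m+1}{r}-\frac{2m}{r^2},\qquad \theta=\theta_1=\frac{2(r-1)}{r^2}.$$
Throughout, $\epsilon$ is sufficiently small. Constants may depend on $r,m,k$ and on an exponent slack $\delta>0$, but not on $q$ or $\epsilon$.

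**Proposition 1 (Two standard bounds).** *For every $m$, $N_0(\epsilon)=O(\epsilon^{-1/2})$. For $m=1$, $N_k(\epsilon)=\Omega(\epsilon^{-\kappa})$.*

The first bound is the concavity argument of Giesen et al. (2012), recalled in Lemma A.1. For the second, take $q=c(s-t^{k+1})^2$. Chebyshev's bound for monic polynomials gives $\max_I|P-t^{k+1}|\ge2(|I|/4)^{k+1}$, so every leaf has length $O(\epsilon^\kappa)$.

## 4 HARD INSTANCES: SWEEPING ACROSS RIPPLES

For a positive integer $n$ and $0<\alpha\le1$, set
$$q_n(t,s)=c_0n^{-r}\Big[n^2\big(s-\xi(t)\big)^2+\alpha\sin^2(\pi ns)\Big],\qquad \xi(t)=\frac{1-\cos\pi\omega t}{2},\qquad \omega=\lfloor n^{1-2/r}\rfloor. \tag{1}$$
The valley center $\xi$ makes $\omega$ monotone sweeps of $[0,1]$, each crossing $n$ ripples. The valley has stiffness of order only $n^{2-r}$, which allows it to move quickly while the derivatives of $q_n$ stay bounded.

**Proposition 2 (The cost of ripples).** *For a suitable $c_0=c_0(r)>0$, every $q_n$ belongs to $\mathcal Q_{r,1}$. Let $n\ge k+3$ and $\epsilon\le c_0n^{-r}/400$.*

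*(a) If $\alpha=1$, then $N_*(q_n,\epsilon)\ge n\omega/6$.*

*(b) If $\alpha=1/(2\pi^2)$, then $\partial_s^2q_n>0$ everywhere and $N_k(q_n,\epsilon)\ge n\omega/(k+4)$.*

The largest admissible $n$ gives $n\omega\asymp\epsilon^{-\theta}$. In case (b) the response is unique, interior, and analytic, but its derivatives are not bounded uniformly in $n$.

## 5 SHARP EXPONENTS AND THEIR SCOPE

**Theorem 3 (Leaf complexity with one navigator).** *Let $m=1$, $r\ge2$, and $k\ge0$. For every $\delta>0$,*
$$c\,\epsilon^{-\max\{\kappa,\theta\}}\le N_k(\epsilon)\le C\epsilon^{-\max\{\kappa,\theta\}-\delta},\qquad c\,\epsilon^{-\theta}\le N_*(\epsilon)\le C\epsilon^{-\theta-\delta}.$$
*The lower bound on $N_k$ holds already for analytic objectives with $q_{ss}>0$.*

Table 1: Worst-case exponents of $1/\epsilon$ for one navigator. Constant leaves have exponent $1/2$ for every $r$.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $\ge11$ |
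|---|---|---|---|---|---|---|---|---|---|---|
| Affine | 1/2 | 4/9 | 3/8 | 8/25 | 5/18 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| Quadratic | 1/2 | 4/9 | 3/8 | 8/25 | 5/18 | **12/49** | 7/32 | 16/81 | 9/50 | **1/6** |

For $r\le6$, affine leaves already attain the best exponent of any continuous response model.

**Why few jumps suffice.** At accuracy $a$, the objective is essentially a polynomial on squares of side $a^{1/r}$. Where it varies strongly with $s$, its near-minimizers lie close to an algebraic curve. Where it varies little with $s$, navigator values that are nearly optimal during the same $r$ separated periods must have almost the same dependence on $t$. Such values form a *bundle*, within which constant leaves are cheap. Balancing the two cases leaves about $a^{-\theta}$ relevant squares out of $a^{-2/r}$.

**Why the two costs do not multiply.** We write a near-optimal response as a sum of algebraic corrections, one for each accuracy level $a\in[\epsilon,1]$. Level $a$ contributes about $a^{-\theta}$ special points, each costing about $(a/\epsilon)^\kappa$ leaves. This product is largest at $a=1$ or at $a=\epsilon$.

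**Theorem 4 (Several navigators).** *If $r>2m$, then $\theta_m<1/2$ and $N_*(\epsilon)=O(\epsilon^{-\theta_m-\delta})$ for every $\delta>0$. If $2\le r\le m$, then $N_*(\epsilon)$ and every $N_k(\epsilon)$ have order exactly $\epsilon^{-1/2}$.*

Proposition 2 and both theorems are proved in Appendix A.

## 6 LIMITATIONS AND CONCLUSION

With one navigator, eleven bounded derivatives of the objective recover the leaf exponent that LSBL obtains from response regularity, and ten do not. Below seven derivatives, bending brings no improvement in the worst-case exponent.

The upper bounds are existence results and carry an arbitrarily small slack in the exponent. The lower bounds apply to any method that attains a uniform response loss, but not to methods that discard parts of the baseline interval first. The instances in (1) depend on $\epsilon$; Appendix A.2 gives fixed instances at a logarithmic cost. We do not determine the exponents for $2\le m<r$.

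## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently reviewed.

## A PROOFS AND CITED TOOLS

### A.1 Conventions and four cited facts

Call a function *tame* if its graph is semialgebraic and is described by $O(1)$ polynomials of degree $O(1)$, with arbitrary coefficients. We use the following results.

**(T1)** Differences, derivatives, minima over a box, lexicographically least minimizers, and ordered real roots preserve tameness. The domain of a tame real function $u$ of one variable splits into $O(1)$ points and open intervals. On each interval, $u$ is continuous, has constant sign, and satisfies a nontrivial polynomial equation $F(t,u(t))=0$ of degree $O(1)$ (Bochnak et al., 1998, Chapter 2).

**(T2)** Divide $[0,1]^{m+1}$ into $M^{m+1}$ equal closed cubes. The zero set of a nonzero polynomial of degree at most $r$ meets at most $C_ZM^m$ of them, where $C_Z=C_Z(r,m)$. This follows from the tube-volume bound of Wongkew (1993).

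**(T3)** Fix $D$ and $\delta>0$. A sequence on $\nu$ symbols with no equal neighbors and no alternating subsequence of length $D$ has length $O(\nu^{1+\delta})$ (Sharir & Agarwal, 1995).

**(T4)** If $f$ is holomorphic on $|z-t|<d$, its image contains a disc of radius $c\,d|f'(t)|$, where $c>0$ is absolute (Bloch's theorem; Conway, 1978, Chapter XII).

Taylor expansion and Lagrange interpolation give one more estimate. Suppose that $|f^{(r)}|\le A\ell^{-r}$ on an interval of length $\ell$, and that $|f|\le A$ at $r$ points spaced at least $\ell/M$ apart. Then, on the whole interval,
$$|f^{(i)}|\le C(r,M)\,A\,\ell^{-i},\qquad 0\le i\le r. \tag{A.1}$$

For a cube $Q$, let $p_Q$ be the Taylor polynomial of $q$ of degree $r-1$ at its center. Fix $C_0$ so that, for every $a>0$, we have $|p_Q-q|\le C_0a$ within sup-distance $2a^{1/r}$ of that center.

Finally, $e$ is 2-Lipschitz in $t$. Hence one constant leaf covers the $\epsilon/2$-neighborhood of any given $t$.

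### A.2 Proof of Proposition 2

Since $n^{2-r}\omega^r\le1$, both terms of (1) have derivatives of size $O(c_0)$ up to order $r$. For $s<0$, both terms are at least their values at $s=0$. For $s>1$, both are at least their values at $s=1$. Thus $q_n\in\mathcal Q_{r,1}$ for small $c_0$.

Put $x=n\xi(t)$ and $y=ns$, so that the bracket in (1) is $\Phi=(y-x)^2+\alpha\sin^2\pi y$. On a leaf, $\Phi$ exceeds its minimum by at most $1/400$.

(a) Taking $y$ to be the integer nearest $x$ shows that $\min\Phi\le1/4$, so $\Phi<1$ on a leaf. The continuous function $nP$ therefore avoids the half-integers and stays within distance less than one of $x$. It follows that $x$ ranges over an interval of length less than three.

Each sweep thus needs at least $n/3$ leaves. No leaf contains a whole sweep, so each leaf overlaps at most two sweeps.

(b) Here $\Phi_{yy}=2+\cos2\pi y\ge1$, and the minimizer $y^*$ satisfies
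$$x=y^*+\frac{\sin2\pi y^*}{4\pi}.$$
During each sweep, $y^*$ crosses $[0,n]$ monotonically. At the $2n$ times when $y^*\in\frac14+\frac12\mathbb Z$, the difference $y^*-x$ alternates between $\pm1/(4\pi)$. On a leaf, convexity gives $|nP-y^*|\le200^{-1/2}<1/(4\pi)$. So $P-\xi$ alternates in sign at those times.

The function $(P-\xi)^{(k+1)}=-\xi^{(k+1)}$ has at most two zeros in a sweep. By Rolle's theorem, $P-\xi$ has at most $k+3$ zeros there. A leaf therefore contains at most $k+4<2n$ of these times from any one sweep, and it overlaps at most two sweeps. There are $2n\omega$ such times in total, which proves the bound. □

**A fixed instance.** Let $\zeta\ge0$ be smooth, equal to one on $[0,1]$, and supported in $(-1,2)$. Put $\ell_j=1/(6j^2)$ and choose disjoint intervals $t_j+\ell_j(-1,2)$ in $[0,1]$. Define
$$q(t,s)=c\sum_{j\ge1}\frac{\ell_j^r}{j}\,\zeta\Big(\frac{t-t_j}{\ell_j}\Big)\,q_{2^j}\Big(\frac{t-t_j}{\ell_j},s\Big).$$
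The terms have disjoint supports and $C^r$ norms $O(1/j)$, so $q\in\mathcal Q_{r,1}$ for small $c$. Apply Proposition 2 to the last term for which its tolerance condition holds. This gives $\Omega(\epsilon^{-\theta}\log^{-C}(1/\epsilon))$ leaves for all small $\epsilon$, in both cases (a) and (b).

### A.3 Bundles and a sparse cover of the near-minimizers

A *bundle* $(B,Y)$ is a closed interval $B\subset[0,1]$ of length $\ell$ together with a nonempty compact set $Y\subset S$ such that
$$\big|\partial_t^i\big(q(t,y)-q(t,y')\big)\big|\le C_1\ell^{r-i}\qquad(i=1,2;\ t\in B;\ y,y'\in Y). \tag{A.2}$$
The constant $C_1\ge2$ is fixed in Lemma A.2. In particular, $([0,1],S)$ is a bundle. Write $e_Y(t,y)=q(t,y)-\min_Yq(t,\cdot)$.

**Lemma A.1 (Constant leaves in a bundle).** *For $0<a\le\ell^r$, the interval $B$ splits into $O(\ell^{r/2}a^{-1/2})$ closed intervals such that*
$$e_Y(t+u,y)+e_Y(t-u,y)\le2e_Y(t,y)+a \tag{A.3}$$
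*whenever $y\in Y$ and $t\pm u$ lie in the same interval. In particular, a minimizer over $Y$ at the midpoint has $e_Y\le a$ on the whole interval.*

*Proof.* Fix $(t_0,y_0)\in B\times Y$. The functions
$$h_y(t)=q(t,y)-q(t,y_0)-\tfrac12C_1\ell^{r-2}(t-t_0)^2$$
are concave, with slopes bounded by $2C_1\ell^{r-1}$. The same holds for $h=\min_{y\in Y}h_y$, and $e_Y=h_y-h$.

Cut $B$ into $O(\nu)$ intervals of length at most $\ell/\nu$, in whose interiors the slope of $h$ drops by at most $\ell^{r-1}/\nu$. There the second differences of $h_y$ are nonpositive, and those of $-h$ are at most $\ell^r/\nu^2$. Take $\nu=\lceil(\ell^r/a)^{1/2}\rceil$. □

Applying the lemma to $([0,1],S)$ completes the proof of Proposition 1.

**Lemma A.2 (Sparse cover).** *Let $r>2m$, $\delta>0$, and $0<a<1$. There are $O(a^{-\theta_m-\delta})$ cubes of a grid on $[0,1]^{m+1}$, with side in $[ca^{1/r},a^{1/r}]$, and a family of bundles with*
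$$|B|^r\ge a,\qquad \sum|B|^{r/2}=O(a^{1/2-\theta_m}),\qquad \sum|B|=O(1+\log(1/a)), \tag{A.4}$$
*such that the following holds. Every $(t,s)\in[0,1]^{m+1}$ with $e(t,s)\le a$ either lies in one of the cubes, or satisfies $t\in B$ and $s+[-a^{1/r},a^{1/r}]^m\subset Y$ for one of the bundles.*

*Proof.* Call a point of $[0,1]^{m+1}$ *marked* if $e\le a$ there. Put $C_2=\max\{C_Z,2r\}$ and fix an integer $M\ge2$ with $M^\delta\ge C_2$.

Consider a cube $Q=B\times X\subset[0,1]^{m+1}$ of side $\ell>a^{1/r}$, divided into $M^{m+1}$ children. Let $X^+\subset S$ be the cube concentric with $X$ of side $3\ell$, and put
$$\Delta=\max\{|q(t,y)-q(t,y')|:t\in B,\ y,y'\in X^+\}.$$

*Steep cubes.* We claim that there is $K_0=K_0(r,m,M)\ge1$ such that, if $\Delta>K_0\ell^r$, at most $C_ZM^m$ children contain marked points.

Otherwise, take a sequence of counterexamples with $\Delta/\ell^r\to\infty$. Let $s_X$ be the center of $X$, and rescale $(q(t,s)-q(t,s_X))/\Delta$ from $B\times X^+$ to $[0,1]\times S$. These functions have sup norm in $[1/2,1]$ and lie within $O(\ell^r/\Delta)$ of polynomials of degree less than $r$. A subsequence converges uniformly to a nonzero polynomial $g$ that vanishes when $s$ is at the center. Hence some $\partial_{s_i}g$ is a nonzero polynomial.

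Pass to a further subsequence along which the same children contain marked points and these points converge. Since $a/\Delta\to0$, each limit point minimizes $g(t,\cdot)$ over $S$. It has $s\in[0,1]^m$, so $\partial_{s_i}g$ vanishes there. This contradicts (T2) and proves the claim. In a steep cube, we keep the children that contain marked points.

*Flat cubes.* Suppose that $\Delta\le K_0\ell^r$. Call one of the $M$ subintervals of $B$ *occupied* if $Q$ has a marked point above it. If fewer than $2r$ subintervals are occupied, keep the at most $2rM^m$ children above them. Otherwise *retire* $Q$, and label it with $r$ pairwise nonadjacent occupied subintervals.

Let $Y$ be the union of the sets $X^+$ over the retired cubes with the same $B$ and the same label. We show that $(B,Y)$ is a bundle. For $y,y'\in Y$, put
$$f=q(\cdot,y)-q(\cdot,y')=e(\cdot,y)-e(\cdot,y'),\qquad A=(K_0+1)\ell^r.$$
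Each subinterval in the label contains a time at which $e(\cdot,y)\le A$ and a time at which $e(\cdot,y')\le A$. Thus $f\le A$ at the first time and $f\ge-A$ at the second. By continuity, $|f|\le A$ somewhere in that subinterval. Since $|f^{(r)}|\le2$, estimate (A.1) gives (A.2).

*Counting.* Set $\rho=a^{(r-2m)/r^2}\ge a^{1/r}$. Start with the full grid whose side $\ell_0\in(\rho/M,\rho]$ is a power of $1/M$. Apply the rules above to the kept cubes until the side is at most $a^{1/r}$. Every marked point ends in a kept cube or a retired cube, which gives the covering property.

Each cube keeps at most $C_2M^m$ children. If the final side is $\ell_i=\ell_0M^{-i}$, the number of remaining cubes is at most
$$\ell_0^{-m-1}(C_2M^m)^i\le\ell_0^{-1}\ell_i^{-m-\delta}=O(a^{-\theta_m-\delta}).$$
At side $\ell$ there are at most $M^r/\ell$ bundles, which gives the last bound in (A.4). As $r\ge3$, a geometric sum gives
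$$\sum|B|^{r/2}=O(\rho^{r/2-1})=O(a^{1/2-\theta_m}).\qquad\square$$

### A.4 A response with few algebraic pieces

**Proposition A.3 (Piecewise tame response).** *Let $r>2m$ and $\delta>0$. After removing $O(\epsilon^{-\theta_m-\delta})$ points from $[0,1]$, there is a response $\gamma$ with $e(t,\gamma(t))\le\epsilon$. On each remaining interval, $\gamma$ is continuous and tame, and its graph lies in one cube of side at most $\epsilon^{1/r}$ inside $[0,1]^{m+1}$.*

*Proof.* Apply Lemma A.2 with $a=\epsilon/(2C_0+1)$. For each resulting bundle, apply Lemma A.1 to $(B,Y\cap[0,1]^m)$. By (A.4), the midpoint minimizers give $O(a^{-\theta_m})$ segments with constant $s$, of total length $O(\log(1/a))$. These segments are covered by
$$O\big(a^{-\theta_m}+a^{-1/r}\log(1/a)\big)=O(a^{-\theta_m})$$
grid cubes, which we add to the family.

For every $t$, the enlarged family contains a point $(t,s)$ of loss at most $a$. Indeed, an exact minimizer in $[0,1]^m$ lies in a cube or in a bundle. In the second case, the minimum over $Y\cap[0,1]^m$ equals $b(t)$, so the corresponding segment has loss at most $a$ at $t$.

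Fix a grid interval of the $t$-axis, with $\nu$ cubes $Q=B\times X$ of the family above it. For $t$ in its interior, select the first cube that minimizes
$$g_Q(t)=\min_{s\in X}p_Q(t,s),$$
and let $\gamma(t)$ be the lexicographically least minimizer in that cube. Its loss is at most $(2C_0+1)a=\epsilon$.

By (T1), the order of any two functions $g_Q$ changes $O(1)$ times. By (T3), the selected cube changes $O(\nu^{1+\delta})$ times. Between changes, $\gamma$ is tame and has $O(1)$ discontinuities. Sum over the grid intervals and decrease $\delta$. □

Constant leaves cover the $\epsilon/2$-neighborhoods of the removed points. Therefore
$$N_*(\epsilon)=O(\epsilon^{-\theta_m-\delta})\qquad(r>2m). \tag{A.5}$$

### A.5 Special points, widths, and branches

This subsection and the next assume $m=1$ and $r\ge3$.

**Lemma A.4 (Special points).** *Every tame real function $u$ has a set of $O(1)$ special points with the following property. Suppose that $t$ is in its domain and $(t-d,t+d)$ contains no special point. Then $u$ is defined and analytic on that interval. Moreover, for $0\le i\le k+1$ and $|t'-t|\le d/2$,*
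$$|u^{(i+1)}(t)|\le\frac Cd|u^{(i)}(t)|,\qquad C^{-1}|u^{(i)}(t)|\le|u^{(i)}(t')|\le C|u^{(i)}(t)|. \tag{A.6}$$

*Proof.* Declare the cut points from (T1) special. On one of the remaining intervals, let $F(t,u(t))=0$, where $F(t,y)$ is square-free and has degree at most $D=O(1)$. View $F$ as a polynomial in $y$. Declare special the real parts of the zeros of its leading coefficient, its discriminant, and its lowest nonzero coefficient. Then $u$ extends holomorphically to $|z-t|<d$.

Suppose that $u$ is nonconstant. For $v\in\mathbb C$, remove any factor $y-v$ from $F$ to obtain $F_v$. We still have $F_v(z,u(z))\equiv0$. So $u(z)=v$ only at zeros of the nonzero polynomial $F_v(\cdot,v)$. Consequently $u$ takes each value at most $D$ times, and it has no zero in the disc.

The image of $\log u$ therefore contains no $D+1$ points that differ by multiples of $2\pi\mathrm i$. By (T4), $|u'(t)|\le C|u(t)|/d$. This bound also holds for constant $u$.

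Apply the same argument to the tame functions $u',\dots,u^{(k+1)}$, and include their special points. This proves the first inequality in (A.6). Integrating the logarithmic derivative proves the second. □

Fix a point $(t,s)\in[0,1]^2$ with $e(t,s)\le\epsilon$. For $\epsilon\le a\le1$, define its *width*
$$w(a)=\max\{w\le a^{1/r}:\ e(t,s+v)\le Ka\text{ for all }|v|\le w\},$$
where $K=K(r)>1$ is chosen below. The width is positive and nondecreasing in $a$.

The *branches* of a square $Q$ are the following $O(1)$ tame functions of $t$. One is the constant equal to the $s$-coordinate of the center of $Q$. The others are the ordered distinct real zeros of $\partial_sp_Q(t,\cdot)$, each defined where this polynomial is nonzero and has enough zeros.

**Lemma A.5 (Widths control losses and branches).** *Write $w=w(a)$, and let $Q$ be a square of side at most $a^{1/r}$ that contains $(t,s)$.*

*(a) If $|v|\le w\sqrt{\epsilon/a}$, then $e(t,s+v)\le C\epsilon$.*

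*(b) Some branch $\sigma$ of $Q$ satisfies $|\sigma(t)-s|\le w$ and has the following further property. Let $0<d\le a^{1/r}$ be such that $(t-d,t+d)\subset[0,1]$ contains no special point of $\sigma$. If*
$$|q(t',y)-q(t',s)|\le(2K+1)a\qquad(|t'-t|\le d,\ |y-s|\le w), \tag{A.7}$$
*then $|\sigma'(t)|\le Cw/d$.*

*Proof.* Put $\phi(v)=e(t,s+v)\ge0$.

(a) By (A.1), $|\phi''|\le Ca/w^2$ on $[-w,w]$. Hence
$$\phi(v)\le\phi(v)+\phi(-v)\le2\epsilon+Cav^2/w^2.$$

(b) If $w=a^{1/r}$, take the constant branch. Otherwise $\max_{[-w,w]}\phi=Ka$. On this interval, $\phi$ is within $a$ of a polynomial of degree less than $r$. The sup norms of such a polynomial on $[-w,0]$, $[0,w]$, and $[-w,w]$ are comparable, with constants depending only on $r$. We can therefore fix $K$ so large that there are points
$$-w\le v_-<0<v_+\le w\qquad\text{with}\qquad\phi(v_\pm)\ge(2C_0+2)a.$$

With $p=p_Q$, it follows that $p(t,s+v_\pm)\ge p(t,s)+a$. Thus $p(t,\cdot)$ attains its minimum over $[s+v_-,s+v_+]$ in the interior, at a point $\sigma(t)$ of some branch. The mean value theorem gives points $y_-<\sigma(t)<y_+$ in this interval with $|p_s(t,y_\pm)|\ge a/(2w)$.

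Under (A.7), the polynomial $p(t',y)-p(t',s)$ is $O(a)$ on the stated rectangle. Markov's inequality gives $|p_{ts}|\le Ca/(dw)$ there. Hence $p_s(t',y_\pm)\ne0$ for $|t'-t|\le cd$, with a constant $0<c\le1/2$.

The continuous root $\sigma$ therefore stays between $y_-$ and $y_+$ during this time. So $|\sigma'(t')|\le Cw/d$ at some such $t'$, and (A.6) transfers the bound to $t$. □

### A.6 Proof of Theorem 3

Propositions 1 and 2 give the lower bounds. For $r=2$ we have $\theta=1/2$, and Proposition 1 also gives the upper bounds. For $r\ge3$, the upper bound on $N_*$ is (A.5). It remains to bound $N_k$.

**Levels.** Fix a large integer $J$. Put $L=\epsilon^{-1/J}$ and $a_j=L^{-j}$ for $0\le j\le J$. We attach squares and bundles to the levels as follows.

- Level $0$ has no squares and the single bundle $([0,1],S)$.
- For $0<j<J$, level $j$ has the squares and bundles of Lemma A.2 at accuracy $a_j$.
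- Level $J$ has the squares that carry the pieces of the response $\gamma$ from Proposition A.3.

For $1\le j\le J$, let $\Sigma_j$ consist of:

1. a grid of $[0,1]$ with $O(a_j^{-1/r})$ points and mesh at most $a_j^{1/r}$, including both endpoints;
2. all interval endpoints from Lemma A.1, applied at accuracy $a_j$ to the bundles of level $j-1$;
3. the special points of every branch of every square of level $j$;
4. the special points of $\sigma-\tilde\sigma$, whenever $\sigma$ and $\tilde\sigma$ are branches of intersecting squares of levels $j$ and $j-1$;
5. for $j=J$, the endpoints and special points of each piece of $\gamma$, and the special points of its differences with the branches of its square.

A square of level $j$ meets $O(1)$ squares of level $j-1$. By (A.4), item 2 contributes $O(a_{j-1}^{1/2-\theta}a_j^{-1/2})$ points. Hence
$$|\Sigma_j|\le C\sqrt L\,a_j^{-\theta-\delta}. \tag{A.8}$$
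Write $d_j(t)=\operatorname{dist}(t,\Sigma_j)$.

**A pointwise derivative bound.** Fix $t\in[0,1]$ outside all the sets $\Sigma_j$. Put $s=\gamma(t)$, and let $w_j=w(a_j)$ be the widths at $(t,s)$.

Let $i\ge1$ be the least index such that $(t,s)$ lies in a square of every level $i,\dots,J$. Choose one such square at each of these levels, using the square of the current piece of $\gamma$ at level $J$. Lemma A.5(b) supplies branches $\sigma_i,\dots,\sigma_J$ with $|\sigma_j(t)-s|\le w_j$.

The point $(t,s)$ lies in no square of level $i-1$, and its loss is at most $a_{i-1}$. Some bundle $(B,Y)$ of that level therefore has $t\in B$ and $[s-w_i,s+w_i]\subset Y$. For $|y-s|\le w_i$, we have $e_Y(t,y)\le e(t,y)\le Ka_i$. Item 2 and (A.3) then give
$$0\le e_Y(t',y)\le(2K+1)a_i\qquad(|t'-t|\le d_i).$$
Thus (A.7) holds, and $|\sigma_i'(t)|\le Cw_i/d_i$.

Near $t$, write
$$\gamma=\sigma_i+\sum_{j=i+1}^J(\sigma_j-\sigma_{j-1})+(\gamma-\sigma_J).$$
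At $t$, the $j$-th summand has absolute value at most $2w_{j-1}$, and the last term has absolute value at most $w_J$. Apply (A.6) repeatedly to each term, using items 3–5. This gives
$$|\gamma^{(k+1)}(t)|\le C\sum_{j=1}^J\frac{w_{j-1}}{d_j(t)^{k+1}}\le\frac{CW(t)}{h(t)^{k+1}}, \tag{A.9}$$
where
$$W(t)=\max_{0\le j\le J}w_j\sqrt{\epsilon/a_j},\qquad h(t)=\min_{1\le j\le J}(\epsilon/a_{j-1})^\kappa\,d_j(t).$$
The second inequality in (A.9) uses $\kappa(k+1)=1/2$. Since $W\le1$, every point within $W(t)$ of $\gamma(t)$ is feasible. By Lemma A.5(a), it has loss at most $C\epsilon$.

**Constructing the leaves.** Cover the $\epsilon/2$-neighborhoods of the points of $\bigcup_j\Sigma_j$ by constant leaves. The remaining set
$$E=\{t\in[0,1]:\ d_j(t)\ge\epsilon/2\text{ for all }j\}$$
has at most $\sum_j|\Sigma_j|$ components. Cover each component from left to right by intervals $I=[t_0,t_0+c\,h(t_0)]$, truncating the last one.

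The function $h$ is 1-Lipschitz and satisfies $h\le d_J$. For small $c$, every $t\in I$ therefore has $|I|\le2c\,h(t)\le d_J(t)/2$. Let $P$ be the Taylor polynomial of $\gamma$ of degree $k$ at $t_0$. By (A.6) and (A.9), for every $t\in I$,
$$|P(t)-\gamma(t)|\le|I|^{k+1}\sup_I|\gamma^{(k+1)}|\le C|I|^{k+1}|\gamma^{(k+1)}(t)|\le W(t),$$
provided $c$ is small enough. So $(I,P)$ is a leaf with loss at most $C\epsilon$.

**Counting the leaves.** Each untruncated interval contributes at least $c/2$ to $\int_Edt/h$. Also,
$$\int_E\frac{dt}{d_j(t)}\le2|\Sigma_j|\log(2/\epsilon).$$
By (A.8), the total number of leaves is at most
$$C\log(1/\epsilon)\sum_{j=1}^J\Big(\frac{a_{j-1}}\epsilon\Big)^\kappa|\Sigma_j|\le CL\log(1/\epsilon)\sum_{j=1}^J\Big(\frac{a_j}\epsilon\Big)^\kappa a_j^{-\theta-\delta}.$$
For $a\in[\epsilon,1]$, we have $(a/\epsilon)^\kappa a^{-\theta}\le\epsilon^{-\max\{\kappa,\theta\}}$. The count is therefore
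$$O\big(\epsilon^{-\max\{\kappa,\theta\}-\delta-1/J}\log(1/\epsilon)\big).$$
Replace $\epsilon$ by $\epsilon/C$. Since $\delta$ and $1/J$ are arbitrarily small, the theorem follows. □

### A.7 Proof of Theorem 4

The first assertion is (A.5), together with the identity $1-2\theta_m=(1-2/r)(1-2m/r)$. By Proposition 1, it remains to show that $N_*(\epsilon)=\Omega(\epsilon^{-1/2})$ when $m\ge r$.

Choose $\lambda$ with $2^{-m/(r-1)}<\lambda<1/2$. Let $R=[-1,1]\times[-\frac12,\frac12]^m$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $\lambda R$, and supported in the interior of $R/2$.

Build a tree in which each node has $2^m$ children. A node $v$ of depth $j$ has a center $z_v=(t_v,s_v)$ and a box $R_v=z_v+\lambda^jR$. The root has center $(\frac12,\dots,\frac12)$. The children of $v$ have the $s$-centers $s_v+\lambda^j(\pm\frac14,\dots,\pm\frac14)$. Their $t$-centers, assigned in any order, are the midpoints of the $2^m$ equal parts of the interval of length $2^{-mj}$ centered at $t_v$.

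For a child $u$ of $v$, put $\chi_u(z)=\chi((z-z_u)/\lambda^j)$. Since $z_u-z_v\in\lambda^jR/2$, these functions are supported in $R_v$. Their supports are disjoint, and $\chi_u=1$ on $R_u$. Define
$$G_0=(t-\tfrac12)^2,\qquad G_{j+1}=G_j+\sum_{\operatorname{depth}v=j}\ \sum_{u\text{ child of }v}\chi_u\,\big[(t-t_u)^2-(t-t_v)^2\big].$$
By induction, $G_j=(t-t_v)^2$ on each box $R_v$ of depth $j$. Each update is a convex combination of nonnegative functions, so $G_j\ge0$.

The bracket is affine in $t$. It has slope $O(2^{-mj})$ and size $O(2^{-mj}\lambda^j)$ on the support of $\chi_u$. Hence
$$\|G_{j+1}-G_j\|_{C^r}=O\big((2^{-m}\lambda^{1-r})^j\big),$$
which is summable.

At a large depth $J$, put $\nu=2^{mJ}$ and
$$V(z)=1-\sum_{\operatorname{depth}v=J}\chi\Big(\frac{z-z_v}{\lambda^J}\Big),\qquad q=c\,(G_J+\nu^{-2}V).$$
Since $\nu^{-2}\lambda^{-rJ}\le1$, the derivative bounds hold with $c$ independent of $J$. Every $t\in[0,1]$ is within $1/(2\nu)\le\lambda^{J+1}$ of some $t_v$ of depth $J$. Then $V(t,s_v)=0$, so $b(t)\le c/(4\nu^2)$.

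A point of loss at most $c/(2\nu^2)$ therefore has $V\le3/4$. It lies in exactly one of the disjoint compact supports in the sum defining $V$, and it satisfies $|t-t_v|<1/\nu$ for that node. In particular, all minimizers lie in $[0,1]^m$, so $q\in\mathcal Q_{r,m}$.

The graph of a leaf is connected, so it stays in one support. Its interval thus has length at most $2/\nu$. Choosing the largest $J$ with $\epsilon\le c/(2\nu^2)$ gives
$$N_*(q,\epsilon)\ge\nu/2=\Omega(\epsilon^{-1/2}).\qquad\square$$
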